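\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\pJ}{p_{\mathrm{J}}}
\newcommand{\dB}{\delta_{\mathrm{B}}}

\begin{document}

\title{Proper Bayes minimax prediction of independent Poisson observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction of $d$ independent Poisson counts under the Kullback--Leibler (K--L) loss, when the past and future exposures are known and common to all coordinates. For every pair of exposures, we prove that an exactly minimax Bayesian predictive distribution based on a proper prior exists if and only if $d\ge2$. The classical threshold for normal means is five. More precisely, a minimax prior with $\int(1+\sum_i\lambda_i)^\alpha\,\mathrm{d}\pi<\infty$ exists if and only if $\alpha<(1+1/\sqrt6)d-2$. For $d\ge2$, every admissible minimax predictive distribution is a pointwise limit of proper Bayes minimax ones. Our priors depend on the exposures. They equal an explicit density up to a compactly supported correction of each coordinate factor and a scale constant, both of which are shown to exist. They cannot be found by improving on the Jeffreys prior, because no predictive distribution that dominates the Jeffreys one is minimax.
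\end{abstract}

\noindent\textbf{\textit{Keywords:}} Predictive distribution; Kullback--Leibler loss; Minimaxity; Proper prior; Multivariate Poisson

\section{Introduction}

A forecast of future counts should perform well whatever the true rates are. It is also desirable that the forecast be derived from a genuine probability distribution on the rates. The first requirement is minimaxity and the second is that the procedure be proper Bayes. This paper determines when the two are compatible for Poisson counts.

Let $x=(x_1,\dots,x_d)$ and $y=(y_1,\dots,y_d)$ have mutually independent coordinates with
$$x_i\sim\Po(r\lambda_i),\qquad y_i\sim\Po(s\lambda_i),\qquad i=1,\dots,d.$$
The exposures $r,s>0$ are known and $\lambda\in[0,\infty)^d$ is unknown. We write $|\lambda|=\sum_i\lambda_i$ and $|x|=\sum_ix_i$. A predictive distribution $q(y;x)$ has the K--L risk
$$R(\lambda,q)=\E_\lambda\log\frac{p(y\mid\lambda)}{q(y;x)}.$$
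A prior is a nonzero measure $\pi$ on $[0,\infty)^d$, and it is proper if its mass is finite. Its Bayesian predictive distribution is
$$p_\pi(y\mid x)=\frac{\int p(x\mid\lambda)p(y\mid\lambda)\du\pi(\lambda)}{\int p(x\mid\lambda)\du\pi(\lambda)}.$$

For normal means, the answer is classical. \citet{straw71} found proper Bayes minimax estimators in dimensions five and higher, and they do not exist in lower dimensions \citep{brown71,straw72}. \citet{glx06} obtained proper Bayes minimax predictive densities, again in dimensions five and higher. These results rest on the fact that the flat prior is minimax with constant risk, so that it suffices to dominate it.

Work on the Poisson model has followed the same route, with the Jeffreys prior $\prod_i\lambda_i^{-1/2}$ in place of the flat prior. Its predictive distribution $\pJ$ is dominated by Bayesian predictive distributions based on a shrinkage prior \citep{komaki04}, on proper priors of Strawderman type \citep{komaki06}, and on superharmonic priors \citep{likomaki}. It is also dominated by the empirical Bayesian predictive distributions of \citet{li}. That paper showed that the risk of $\pJ$ is within a factor $1.04$ of a minimax lower bound, so that all these procedures are nearly minimax. To our knowledge, no proper prior has been shown to be exactly minimax in any dimension.

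We prove that, for all $r,s>0$, a proper minimax prior exists if and only if $d\ge2$. This is the case $\alpha=0$ of a sharp result on tails: a minimax prior with $\int(1+|\lambda|)^\alpha\du\pi<\infty$ exists if and only if
$$\alpha<d\beta_*-2,\qquad \beta_*=1+\frac1{\sqrt6}.$$
The negative half holds for arbitrary priors, without symmetry or smoothness. The analogy between the Poisson and normal models, which has guided the literature, therefore fails for this question. The priors that we construct depend on $r$ and $s$.

Several ingredients come from earlier work. The constant $\beta_*$ was found by \citet{komaki12}, in second-order asymptotic minimaxity for multinomial models on parameter sets that exclude a neighborhood of the boundary. Small counts are handled with the estimator of \citet{bs04}. We pass from a predictive distribution to a prior through the restricted Bayes problem of \citet{hl52}. The main new step shows that a suitable problem of this type has a compactly supported Lagrange multiplier, by a weighted estimate in the spirit of \citet{agmon}. The negative half follows the idea of \citet{brown71} that risk inequalities lead to differential inequalities.

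Section 2 records the minimax risk and shows that dominating $\pJ$ rules out minimaxity. Section 3 gives the priors and the sharp threshold. Section 4 compares them with arbitrary minimax predictive distributions. Section 5 is a discussion. The results are proved in Section 6, using four lemmas that are proved in the Appendix.

\section{Minimax risk and the Jeffreys prior}

Put
$$M_d=\frac d2\log\frac{r+s}{r}.$$
\citet[Theorem 2]{li} proved that $\sup_\lambda R(\lambda,q)\ge M_d$ for every $q$. A matching upper bound follows quickly from the theorem of \citet{bs04}, and we record it as a preliminary.

\begin{proposition}\label{p1}
The minimax risk equals $M_d$ and is attained.
\end{proposition}

\begin{definition}
A prior $\pi$ is called minimax if $R(\lambda,p_\pi)\le M_d$ for all $\lambda$.
\end{definition}

A risk function that is finite on $(0,\infty)^d$ is continuous on $[0,\infty)^d$, by the power series argument of \citet[Theorem 2]{komaki04}. It is therefore immaterial whether zero rates are allowed.

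The risk of $\pJ$ exceeds $M_d$ at some points. The next proposition shows that no amount of shrinkage removes this excess while retaining domination.

\begin{proposition}\label{p2}
Let $d\ge1$. If $R(\lambda,q)\le R(\lambda,\pJ)$ for all $\lambda$, then $q$ is not minimax.
\end{proposition}

Thus none of the improvements on $\pJ$ cited above is minimax, and a different starting point is needed.

\section{A class of proper Bayes minimax predictive distributions}

We replace the Jeffreys exponent $1/2$ by an exponent $\beta>1$, correct the resulting prior on a compact set in each coordinate, and then shrink the total rate. Let
$$S(\lambda)=\sum_{i=1}^d\frac1{1+\lambda_i}.$$

\begin{theorem}\label{t1}
Let $r,s>0$ and $1<\beta<\beta_*$. There is a smooth function $\psi\ge0$ with compact support in $(0,\infty)$, depending only on $r,s,\beta$, with the following property. For every $d\ge1$ and all sufficiently large $K$, the prior density
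\begin{equation}\label{prior}
\pi(\lambda)=(K+|\lambda|)^{-2(d\beta-1)}\prod_{i=1}^d\big\{\lambda_i^{\beta-1}+\psi(\lambda_i)\big\}
\end{equation}
satisfies $R(\lambda,p_\pi)\le M_d-cS(\lambda)$ for all $\lambda$ and some $c>0$. If $d\ge2$, this prior is proper, and $p_\pi$ is admissible and minimax.
\end{theorem}

For example, with $d=2$ and $\beta=6/5$, the prior is $(\lambda_1\lambda_2)^{1/5}(K+\lambda_1+\lambda_2)^{-14/5}$ wherever neither coordinate is in the support of $\psi$. The tails in \eqref{prior} become lighter as $\beta$ increases to $\beta_*$. No minimax prior has more moments than this family provides.

\begin{theorem}\label{t2}
Let $r,s>0$, $d\ge1$, and $\alpha\in\mathbb R$. A minimax prior $\pi$ with $\int(1+|\lambda|)^\alpha\du\pi(\lambda)<\infty$ exists if and only if
$$\alpha<\Big(1+\frac1{\sqrt6}\Big)d-2 .$$
In particular, a proper Bayes minimax predictive distribution exists if and only if $d\ge2$.
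\end{theorem}

In two dimensions every proper minimax prior therefore has an infinite mean. In three dimensions a proper minimax prior can have finite variances but not finite third moments.

\section{Comparison with other minimax predictive distributions}

Theorem \ref{t1} guarantees only a small gain over $M_d$. However, when $d\ge2$, requiring a proper prior costs arbitrarily little on any bounded set of rates.

\begin{theorem}\label{t3}
Let $r,s>0$ and $d\ge2$, and let $q$ be any minimax predictive distribution. For all $\epsilon,L>0$ there is a proper minimax prior $\pi$, with a smooth positive density on $(0,\infty)^d$, such that
$$R(\lambda,p_\pi)\le R(\lambda,q)+\epsilon\qquad\text{whenever }|\lambda|\le L.$$
If $q$ is also admissible, there are proper minimax priors $\pi_n$ with $p_{\pi_n}(y\mid x)\to q(y;x)$ for all $x,y$.
\end{theorem}

The following example shows that the attainable gain is large. It uses the shrinkage factor associated with the prior of \citet{komaki04}.

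\begin{proposition}\label{p3}
For $d\ge2$ there is a predictive distribution $q$ with
$$R(\lambda,q)\le M_d-\Big(\frac d2-1\Big)\int_r^{r+s}e^{-t|\lambda|}\frac{\mathrm{d}t}{t}\qquad\text{for all }\lambda.$$
\end{proposition}

By Theorem \ref{t3}, for every $d\ge2$ and $\epsilon>0$, some proper minimax prior has risk at most $\log((r+s)/r)+\epsilon$ at the origin. This bound does not grow with $d$.

\section{Discussion}

The threshold has a simple heuristic explanation, which is not used in the proofs. In the coordinate $\sqrt{\lambda_i}$, the measure $\lambda_i^{\beta-1}\mathrm{d}\lambda_i$ is the radial part of Lebesgue measure in dimension $2\beta$. The product prior thus resembles a flat normal prior in dimension $2d\beta$, and Strawderman's condition becomes $2d\beta>4$. The Jeffreys value $\beta=1/2$ gives $d\ge5$. But the risk of the product prior at large rates is approximately
$$M_d+\frac12\Big(\frac1r-\frac1{r+s}\Big)\Big\{(\beta-1)^2-\frac16\Big\}\sum_i\frac1{\lambda_i}.$$
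Minimaxity excludes $\beta=1/2$ and permits values up to $\beta_*$. Each Poisson coordinate then counts as $2\beta_*\approx2.82$ normal coordinates, so two are enough and one is not.

The function $\psi$ is obtained by smoothing the solution of a concave maximization problem on a bounded interval. We do not give a closed form for $\psi$ or a numerical value for $K$. We have not determined whether one proper prior can be minimax for all $(r,s)$ with $r+s$ below a given bound. Exposures that differ between coordinates are not treated here.

\section{Proofs}

Put $T=r+s$ and $\kappa=1/r-1/T$. Let $N_t$ be a vector of independent Poisson processes with rates $\lambda_i$, so that $x=N_r$ and $x+y=N_T$. Let $P_t(x\mid\lambda)$ be the probability that $N_t=x$, and let $e_i$ be the $i$th unit vector. We call a prior \emph{regular} if it gives positive mass to $(0,\infty)^d$ and integrates $(1+|\lambda|)^\alpha$ for some real $\alpha$. For such a prior, define the marginal and the posterior mean of $t\lambda_i$ by
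$$m_{\pi,t}(x)=\int P_t(x\mid\lambda)\du\pi(\lambda),\qquad 
\delta^\pi_{t,i}(x)=(x_i+1)\frac{m_{\pi,t}(x+e_i)}{m_{\pi,t}(x)}.$$
The prior $\nu_\beta=\prod_i\lambda_i^{\beta-1}\mathrm{d}\lambda_i$ has $\delta^{\nu_\beta}_{t,i}(x)=x_i+\beta$. Set
$$\ell(u,a)=u\log(u/a)-u+a,\qquad\phi(z)=e^z-1-z.$$
For a scalar estimator $\delta$, let $\rho(u,\delta)=\E\,\ell(u,\delta(X))$ with $X\sim\Po(u)$. We write $\rho_b(u)$ when $\delta(n)=n+b$.

The letters $c,C$ denote positive constants that may change from line to line. We use without comment the bounds $\E(1+X)^k\le C_k(1+u)^k$ for real $k$, and $\E|X-u|^k\le C_k(1+u)^{k/2}$ for $k\ge1$.

The first lemma is essentially known; see \citet{komaki06} and \citet{aw12}.

\begin{lemma}\label{l1}
\textup{(a)} Let $\pi$ and $\nu$ be regular. Then
\begin{equation}\label{int}
R(\lambda,p_\pi)=\int_r^T\sum_i\E_\lambda\,\ell\big(t\lambda_i,\delta^\pi_{t,i}(N_t)\big)\frac{\mathrm{d}t}t .
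\end{equation}
Put $F_t=m_{\pi,t}/m_{\nu,t}$ and $z_{t,i}(x)=\log F_t(x+e_i)-\log F_t(x)$. Then $|\log F_t(x)|\le C(1+|x|)^2$ for $t\in[r,T]$, and
\begin{align}
R(\lambda,p_\pi)-R(\lambda,p_\nu)&=\E_\lambda\log F_r(N_r)-\E_\lambda\log F_T(N_T)\label{diff1}\\
&=\int_r^T\sum_i\E_\lambda\big[\delta^\nu_{t,i}(N_t)\{e^{z_{t,i}(N_t)}-1\}-t\lambda_iz_{t,i}(N_t)\big]\frac{\mathrm{d}t}t.\label{diff2}
\end{align}
\textup{(b)} If $c\le\delta_i(x)\le C(1+|x|)$ for all $i$ and $x$, there is a predictive distribution $q_\delta$ with
$$R(\lambda,q_\delta)\le\int_r^T\sum_i\E_\lambda\,\ell\big(t\lambda_i,\delta_i(N_t)\big)\frac{\mathrm{d}t}t.$$
\end{lemma}

Define $\dB(0)=1/2$, $\dB(1)=2$, and $\dB(n)=n+3/4$ for $n\ge2$.

\begin{lemma}\label{l2}
\textup{(a)} For fixed $b>0$, as $u\to\infty$,
$$\rho_b(u)=\frac12+\frac{(b-1)^2-1/6}{2u}+O(u^{-2}).$$
\textup{(b)} $\rho(u,\dB)\le1/2$ for all $u\ge0$.

\noindent\textup{(c)} There is a positive estimator $\delta_*$, equal to $\dB$ except at two points, with $\rho(u,\delta_*)\le1/2-c/(1+u)$ for all $u\ge0$.
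\end{lemma}

The next lemma is the main tool. It allows any predictive distribution with bounded risk to be imitated on a bounded set by changing a prior only on a compact set. The error is of small order $1/|\lambda|$, which is the order of the room left by Lemma \ref{l2}.

\begin{lemma}\label{l3}
Let $\beta>1$ and $\omega(x)=\prod_i(1+x_i)^{\beta-1}$. Let $\nu$ be a regular prior with $c\,\omega(x)\le m_{\nu,t}(x)\le C\omega(x)$ for all $x$ and all $t\in[r,T]$. Suppose that $p_\nu$ and $q$ have bounded risks, and let $0<\epsilon<1$. Then there are a smooth density $\Psi\ge0$ with compact support in $(0,\infty)^d$ and a function $\chi$ with values in $[0,1]$, such that $\chi(\lambda)\ge1-\epsilon$ for $|\lambda|\le1/\epsilon$ and
$$R(\lambda,p_{\nu+\Psi})\le\chi(\lambda)R(\lambda,q)+\{1-\chi(\lambda)\}R(\lambda,p_\nu)+\frac{3\epsilon}{1+|\lambda|}\qquad\text{for all }\lambda.$$
\end{lemma}

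\begin{lemma}\label{l4}
Let $\beta>1$ and $\pi_0(\lambda)=\prod_i\{\lambda_i^{\beta-1}+\psi(\lambda_i)\}+\Psi(\lambda)$, where $\psi$ and $\Psi$ are nonnegative, bounded, and compactly supported. Put $\pi_K(\lambda)=(K+|\lambda|)^{-2(d\beta-1)}\pi_0(\lambda)$. There is a constant $C$ such that, for all $K\ge1$ and all $\lambda$,
$$R(\lambda,p_{\pi_K})\le R(\lambda,p_{\pi_0})+CK^{-1/2}S(\lambda).$$
\end{lemma}

\medskip\noindent\textbf{Proof of Proposition \ref{p1}.}
Apply Lemma \ref{l1}(b) with $\delta_i(x)=\dB(x_i)$. By Lemma \ref{l2}(b), the risk is at most $M_d$, which is the lower bound of \citet{li}. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{p2}.}
Suppose that $R(\lambda,q)\le\min\{R(\lambda,\pJ),M_d\}$ for all $\lambda$.

If $d=1$, then \eqref{int} and Lemma \ref{l2}(a) with $b=1/2$ give $R(\lambda,\pJ)>M_1$ for large $\lambda$. Thus $q$ dominates $\pJ$. This is impossible, because $\pJ$ is admissible for $d=1$ \citep[Theorem 3]{komaki04}.

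If $d\ge2$, give $\lambda_2,\dots,\lambda_d$ independent gamma priors with shape $1/2$ and rate $1/n$. The proof of Theorem 2 of \citet{li} shows that, in this $(d-1)$-dimensional problem, both the Bayes risk $B_n$ and the average risk of $\pJ$ tend to $M_{d-1}$. Factor $q$ into the marginal $q(y_1;x)$ and the conditional distribution of $(y_2,\dots,y_d)$. For fixed $\lambda_1$, the pair $(x_1,y_1)$ is independent of all other variables. The conditional factor therefore contributes at least $B_n$ to the average risk.

Let $q_n(y_1;x_1)$ be the average of $q(y_1;x)$ over the marginal distribution of $(x_2,\dots,x_d)$. By Jensen's inequality, the first factor contributes at least $R(\lambda_1,q_n)$. Hence
$$\limsup_nR(\lambda_1,q_n)\le\min\{R(\lambda_1,\pJ),M_1\}.$$
Take a pointwise limit along a subsequence. It satisfies the same bound by Fatou's lemma, and normalizing it cannot increase its risk. This contradicts the case $d=1$. \qed

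\medskip\noindent\textbf{Proof of Proposition \ref{p3}.}
Put $a(n)=(n+1)/(n+d/2)\le1$ and $\delta_i(x)=a(|x|)\dB(x_i)$. We have $\sum_i\dB(x_i)\ge|x|+d/2$ and $-\log a(n)\le(d/2-1)/(n+1)$. Inserting the factor $a$ thus changes $\sum_i\E_\lambda\ell(t\lambda_i,\dB(N_{t,i}))$ by at most
$$-\Big(\frac d2-1\Big)+\Big(\frac d2-1\Big)\E_\lambda\frac{t|\lambda|}{|N_t|+1}=-\Big(\frac d2-1\Big)e^{-t|\lambda|}.$$
Now use Lemmas \ref{l1}(b) and \ref{l2}(b). \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t1}.}
First let $d=1$. By Lemmas \ref{l1}(b) and \ref{l2}(c), there is a $q$ with $R(\lambda,q)\le M_1-c/(1+\lambda)$ for all $\lambda$. Since $(\beta-1)^2<1/6$, \eqref{int} and Lemma \ref{l2}(a) show that $R(\lambda,p_{\nu_\beta})$ is bounded. They also show that it is at most $M_1-c/(1+\lambda)$ for $\lambda\ge L_0$, after $c$ is decreased if necessary. Moreover,
$$m_{\nu_\beta,t}(x)=t^{-\beta}\Gamma(x+\beta)/x!$$
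is comparable to $(1+x)^{\beta-1}$.

Apply Lemma \ref{l3} with $\epsilon<1/L_0$, and call the resulting density $\psi$. The risk of $p_{\nu_\beta+\psi}$ is at most $M_1-(c-3\epsilon)/(1+\lambda)$ for $\lambda\ge L_0$. For $\lambda\le L_0$ it is at most $M_1-c/(1+\lambda)+C\epsilon$, where $C$ does not depend on $\epsilon$. For small $\epsilon$, it is therefore at most $M_1-c_1/(1+\lambda)$ everywhere, with $c_1>0$.

For general $d$, risks add over coordinates under a product prior, so
\begin{equation}\label{base}
\nu(\lambda)=\prod_i\{\lambda_i^{\beta-1}+\psi(\lambda_i)\}\quad\text{satisfies}\quad R(\lambda,p_\nu)\le M_d-c_1S(\lambda).
\end{equation}
Lemma \ref{l4} with $\Psi=0$ gives the risk bound for large $K$.

The $\nu$-mass of $\{|\lambda|\le L\}$ is $O(L^{d\beta})$ as $L\to\infty$. Consequently the prior \eqref{prior} satisfies
\begin{equation}\label{mom}
\int(1+|\lambda|)^\alpha\pi(\lambda)\du\lambda<\infty\qquad\text{for }\alpha<d\beta-2.
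\end{equation}
For $d\ge2$ this includes $\alpha=0$. Admissibility then follows because the prior has a positive density, the Bayes risk is finite, and finite risk functions are continuous. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t2}.}
Sufficiency follows from Theorem \ref{t1} and \eqref{mom}, with $\beta$ close to $\beta_*$.

For necessity, let $\pi$ be minimax with $\int(1+|\lambda|)^\alpha\du\pi<\infty$. If $\pi$ gave no mass to $(0,\infty)^d$, then $p_\pi((1,\dots,1)\mid0)=0$ and the risk would be infinite. So $\pi$ is regular. In the rest of the proof, $\beta=\beta_*$ and $A=d\beta>1$, and $F_t,z_{t,i}$ are defined as in Lemma \ref{l1} with $\nu=\nu_\beta$.

\smallskip\emph{Step 1: averaging over directions.}
Write $\lambda=\mu\theta$ with $\mu\ge1$, and let $\theta$ have the Dirichlet$(\beta,\dots,\beta)$ distribution. (For $d=1$, $\theta=1$.) Let $\E_\mu$ denote expectation over $\theta$ and $N_t$. Since $(\beta-1)^2=1/6$, Lemma \ref{l2}(a) gives $\rho_\beta(u)\ge1/2-C(1+u)^{-2}$. For $d\ge2$ the density of $\theta_i$ is at most $C\theta_i^{\beta-1}$. Because $\beta<2$, for every $d$ we get $\E_\mu(1+r\mu\theta_i)^{-2}\le C\mu^{-\beta}$. By \eqref{int} and the minimaxity of $\pi$,
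\begin{equation}\label{avg}
\E_\mu\{R(\mu\theta,p_\pi)-R(\mu\theta,p_{\nu_\beta})\}\le C\mu^{-\beta}.
\end{equation}

The total $n=|N_t|$ is $\Po(t\mu)$. Given $n$, the vector $N_t$ has the Dirichlet--multinomial distribution $Q_n$, which does not depend on $t$ or $\mu$. Also $\E_\mu[\theta_i\mid N_t]=(N_{t,i}+\beta)/(n+A)$. Put
$$H_t(n)=\sum_xQ_n(x)\log F_t(x),\qquad v_t(n)=H_t(n+1)-H_t(n).$$
P\'olya's urn scheme produces $Q_{n+1}$ from $Q_n$, so
$$v_t(n)=\sum_xQ_n(x)\sum_i\frac{x_i+\beta}{n+A}\,z_{t,i}(x).$$
We apply Jensen's inequality to the exponential in \eqref{diff2}, conditionally on $n$. With \eqref{avg}, this gives
$$\int_r^T\E_\mu\big[(n+A)(e^{v_t(n)}-1)-t\mu\,v_t(n)\big]\frac{\mathrm{d}t}t\le C\mu^{-\beta}.$$
Define $G(\mu)=\int_r^T\E_\mu v_t(n)\,t^{-1}\mathrm{d}t$. By Lemma \ref{l1}, $|G(\mu)|\le C\mu^2$ and the Poisson series may be differentiated termwise. This gives $\mu G'(\mu)=\int_r^T\E_\mu[(n-t\mu)v_t(n)]\,t^{-1}\mathrm{d}t$. Hence
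\begin{equation}\label{ric}
\mu G'(\mu)+AG(\mu)+\int_r^T\E_\mu\big[(n+A)\phi(v_t(n))\big]\frac{\mathrm{d}t}t\le C\mu^{-\beta}.
\end{equation}

\smallskip\emph{Step 2: a linear differential inequality.}
For $0<a<1$,
\begin{equation}\label{leg}
\min_z\{\phi(z)+az\}=-a-(1-a)\log(1-a).
\end{equation}
The right side is $-a^2/2+O(a^3)$ as $a\to0$. Fix $b>0$ and take $a=b/(n+A)$. For $n+A\ge2b$ we obtain
$$(n+A)\phi(v_t(n))\ge-b\,v_t(n)-\frac{b^2}{2(n+1)}-\frac{C_b}{(n+1)^2}.$$
This also holds for the finitely many remaining $n$ after $C_b$ is increased, because $v_t(n)$ is bounded in $t$. Since $\E_\mu(n+1)^{-1}\le1/(t\mu)$ and $\E_\mu(n+1)^{-2}\le2/(t\mu)^2$, \eqref{ric} yields
\begin{equation}\label{lin}
\mu G'(\mu)+(A-b)G(\mu)\le\frac{\kappa b^2}{2\mu}+C_b\mu^{-\beta}\qquad(\mu\ge1).
\end{equation}

First take $b=A+3$. Then $(\mu^{-3}G)'\le C\mu^{-5}$ and $\mu^{-3}G\to0$. Integrating from $\mu$ to infinity gives $G(\mu)\ge-C/\mu$. In particular, $\liminf_{\mu\to\infty}\mu^{2-A}G(\mu)\ge0$.

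Next take $b=2(A-1)$. Then
$$(\mu^{2-A}G)'\le2\kappa(A-1)^2\mu^{-A}+C\mu^{1-A-\beta}.$$
Both terms are integrable at infinity, so another integration gives
\begin{equation}\label{Glow}
G(\mu)\ge-\frac{2\kappa(A-1)}\mu-C\mu^{-\beta}.
\end{equation}

\smallskip\emph{Step 3: the tail of the prior.}
Let $h(\mu)=\kappa^{-1}\int_r^T\E_\mu H_t(n)\,t^{-2}\mathrm{d}t$. Then $h'=G/\kappa$. Since $\beta>1$, \eqref{Glow} implies $h(\mu)\ge-2(A-1)\log\mu-C$. The measure $\kappa^{-1}t^{-2}\mathrm{d}t$ is a probability on $[r,T]$, so Jensen's inequality gives
\begin{equation}\label{Flow}
\kappa^{-1}\int_r^T\E_\mu F_t(N_t)\frac{\mathrm{d}t}{t^2}\ge e^{h(\mu)}\ge c\mu^{-2(A-1)}.
\end{equation}
Under $\nu_\beta$, the posterior of $|\lambda|$ is gamma with shape $|x|+A$ and rate $t$. Therefore, uniformly in $t\in[r,T]$,
$$\int(1+|\lambda|)^\alpha\,\E_\lambda F_t(N_t)\du\nu_\beta\le C\sum_x(1+|x|)^\alpha m_{\pi,t}(x)\le C\int(1+|\lambda|)^\alpha\du\pi<\infty.$$
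In the coordinates $(\mu,\theta)$, the measure $\nu_\beta$ is a constant multiple of the product of $\mu^{A-1}\mathrm{d}\mu$ and the Dirichlet distribution. By \eqref{Flow}, $\int_1^\infty\mu^{\alpha+A-1-2(A-1)}\mathrm{d}\mu<\infty$, which means that $\alpha<A-2$.

Finally, $d\beta_*-2$ is positive exactly when $d\ge2$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t3}.}
Fix $\beta\in(1,\beta_*)$ and let $\nu$ be the prior in \eqref{base}. Its marginals are comparable to $\omega$, because $\psi$ has compact support. For $0<\tau<1$, put $q_1=(1-\tau)q+\tau p_\nu$. By convexity,
$$R(\lambda,q_1)\le M_d-\tau c_1S(\lambda),\qquad R(\lambda,q_1)\le R(\lambda,q)+\tau M_d.$$
Apply Lemma \ref{l3} to $\nu$ and $q_1$, with a tolerance $\epsilon'<\min(1,1/L)$. Then apply Lemma \ref{l4} to $\pi_0=\nu+\Psi$. Since $1/(1+|\lambda|)\le S(\lambda)\le d$, we get
\begin{align*}
R(\lambda,p_{\pi_K})&\le M_d-(\tau c_1-3\epsilon'-CK^{-1/2})S(\lambda)&&\text{for all }\lambda,\\
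R(\lambda,p_{\pi_K})&\le R(\lambda,q)+(\tau+\epsilon')M_d+3\epsilon'+CdK^{-1/2}&&\text{for }|\lambda|\le L.
\end{align*}
Choose $\tau$ small, then $\epsilon'$ small, then $K$ large. The prior $\pi_K$ is proper by \eqref{mom}, so the first claim follows.

For the second claim, let $\pi_n$ correspond to $\epsilon=1/n$ and $L=n$. Any pointwise subsequential limit $q^*$ of $p_{\pi_n}$ is a subprobability in $y$, and $R(\lambda,q^*)\le R(\lambda,q)$ by Fatou's lemma. If $q^*\ne q$, the normalization of $(q+q^*)/2$ dominates $q$, by strict convexity. Thus every subsequential limit equals $q$. \qed

\begin{appendices}

\section{Proof of Lemma \ref{l1}}

(a) Let $t\in[r/2,T]$. Regularity gives $c^{1+|x|}/\prod_ix_i!\le m_{\pi,t}(x)\le C(1+|x|)^{C}$. Hence $|\log m_{\pi,t}(x)|\le C(1+|x|)^2$. For $t\in[r,T]$, Jensen's inequality under the posterior gives
$$\sum_i\delta^\pi_{t,i}(x)\le2\log\E\big[e^{t|\lambda|/2}\mid N_t=x\big]=2\log\frac{2^{|x|}m_{\pi,t/2}(x)}{m_{\pi,t}(x)}\le C(1+|x|)^2.$$

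Put $k_t(x)=\log\{P_t(x\mid\lambda)/m_{\pi,t}(x)\}$. The distribution of $N_r$ given $N_T$ does not depend on $\lambda$, so
$$R(\lambda,p_\pi)=\E_\lambda k_T(N_T)-\E_\lambda k_r(N_r).$$
This proves \eqref{diff1}. Direct calculation gives
$$\partial_tk_t(x)=-|\lambda|+\frac1t\sum_i\delta^\pi_{t,i}(x),\qquad k_t(x+e_i)-k_t(x)=\log\frac{t\lambda_i}{\delta^\pi_{t,i}(x)},$$
where the second identity is needed only for $\lambda_i>0$. The polynomial bounds above justify termwise differentiation, and
$$\frac{\mathrm d}{\mathrm dt}\E_\lambda k_t(N_t)=\E_\lambda\Big[\partial_tk_t(N_t)+\sum_i\lambda_i\{k_t(N_t+e_i)-k_t(N_t)\}\Big]=\frac1t\sum_i\E_\lambda\ell\big(t\lambda_i,\delta^\pi_{t,i}(N_t)\big).$$
This proves \eqref{int}. Formula \eqref{diff2} follows from $\delta^\pi_{t,i}=\delta^\nu_{t,i}e^{z_{t,i}}$.

(b) Start a birth process at $x$ at time $r$. In state $x'$ at time $t$, let coordinate $i$ jump at rate $\delta_i(x')/t$. The process does not explode. Let $q_\delta(\cdot\,;x)$ be the distribution of its increment over $[r,T]$. The log-likelihood ratio of the Poisson path to this process is
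$$\sum_i\Big\{\int_r^T\log\frac{t\lambda_i}{\delta_i(N_{t-})}\du N_{t,i}-\int_r^T\Big(\lambda_i-\frac{\delta_i(N_t)}t\Big)\mathrm{d}t\Big\}.$$
Its expectation is the stated integral. Passing from the path to its increment cannot increase the K--L divergence. \qed

\section{Proof of Lemma \ref{l2}}

(a) Put $\xi=(X-u+b)/u$, so that $\rho_b(u)=b-u\,\E\log(1+\xi)$. The Poisson moments give
$$\E\xi=\frac bu,\qquad\E\xi^2=\frac1u+\frac{b^2}{u^2},\qquad\E\xi^3=\frac{1+3b}{u^2}+O(u^{-3}),\qquad\E\xi^4=\frac3{u^2}+O(u^{-3}),$$
and $\E\xi^5$ and $\E\xi^6$ are $O(u^{-3})$. Expand the logarithm to fifth order. The remainder is at most $C\xi^6$ for $\xi\ge-1/2$. The event $\xi<-1/2$ has exponentially small probability, and $1+\xi\ge b/u$. Thus $\rho_b(u)=1/2+(b^2/2-b+5/12)/u+O(u^{-2})$, as claimed.

(b) We use the following theorem of \citet{bs04}. Let $b_0=1/2$, $b_1=1$, and $b_k=3/4$ for $k\ge2$. For $B\sim\mathrm{Bin}(n,\vartheta)$, put $\hat\vartheta=(B+b_B)/(n+b_B+b_{n-B})$. Then
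$$\sup_{0\le\vartheta\le1}\E\Big[\vartheta\log\frac\vartheta{\hat\vartheta}+(1-\vartheta)\log\frac{1-\vartheta}{1-\hat\vartheta}\Big]=\frac{1+o(1)}{2n}\qquad(n\to\infty).$$
Take $\vartheta=u/n$. The loss multiplied by $n$ is $\ell(u,n\hat\vartheta)+\ell(n-u,n-n\hat\vartheta)\ge\ell(u,n\hat\vartheta)$. For each fixed value $k$ of $B$, we have $n\hat\vartheta\to\dB(k)$, and the binomial probability tends to the Poisson one. Fatou's lemma gives $\rho(u,\dB)\le1/2$.

(c) By (a) with $b=3/4$, $\rho(u,\dB)=1/2-5/(96u)+O(u^{-2})$. Choose $L\ge1$ with $\rho(u,\dB)\le1/2-1/(20u)$ for $u\ge L$, and choose an integer $n_0>L+1$.

Lower $\dB(n_0)$ by a small $\tau\in(0,1)$. The function $\ell(u,\cdot)$ is strictly increasing on $[u,\infty)$, so the risk strictly decreases for $0<u\le L$. For $u\ge L$ it changes by at most $C\tau u^{n_0+1}e^{-u}$. For small $\tau$, the new risk is therefore at most $1/2$ everywhere, and at most $1/2-c/u$ on $[1/4,\infty)$.

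Now lower the value at $0$ by a sufficiently small amount. In the same way, the risk strictly decreases on $[0,1/4]$, and a bound $1/2-c'/u$ persists on $[1/4,\infty)$. Continuity of the risk completes the proof. \qed

\section{Proof of Lemma \ref{l3}}

For a predictive distribution $q'$, put
$$\Delta(q')=\sum_xm_{\nu,r}(x)\sum_yp_\nu(y\mid x)\log\frac{p_\nu(y\mid x)}{q'(y;x)}\in[0,\infty].$$
Steps 1 and 2 set up and solve a restricted Bayes problem on $\{|\lambda|\le L\}$. Steps 3--5 bound its Lagrange multiplier uniformly in $L$. Step 6 shows that, for large $L$, the risk constraint then holds for $|\lambda|>L$ as well.

\smallskip\noindent\textbf{Step 1: a strictly feasible predictive distribution.}
Let $k=d\beta+1$. For $\tau>0$, define
$$\zeta(v)=\tau\int_{1/\tau}^{2/\tau}\frac{\mathrm{d}v'}{1+e^{k(v-v')}}\in(0,1).$$
Direct integration gives $|\zeta'|\le\tau$, and Jensen's inequality gives $|\zeta'|\le k\zeta(1-\zeta)$. Thus $\zeta$ is $\tau$-Lipschitz and its logit is $k$-Lipschitz. Moreover, $\zeta(v)\le C_\tau e^{-kv}$, and $\zeta\to1$ uniformly on bounded sets as $\tau\to0$. Put
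$$\chi(\lambda)=\zeta(\log(1+r|\lambda|)),\qquad\hat\chi(x)=\zeta(\log(1+|x|)),\qquad q_0=\hat\chi q+(1-\hat\chi)p_\nu.$$
By concavity of the logarithm,
$$\log q_0\ge\chi\log q+(1-\chi)\log p_\nu-\Big\{\chi\log\frac\chi{\hat\chi}+(1-\chi)\log\frac{1-\chi}{1-\hat\chi}\Big\}.$$
The term in braces is a Bernoulli K--L divergence. It is at most the symmetrized divergence, which is
$$(\chi-\hat\chi)(\operatorname{logit}\chi-\operatorname{logit}\hat\chi)\le k\tau\log^2\frac{1+|x|}{1+r|\lambda|}\le k\tau\frac{(|x|-r|\lambda|)^2}{(1+|x|)(1+r|\lambda|)}.$$
The expectation of the right side is at most $C\tau/(1+|\lambda|)$, with $C$ independent of $\tau$. Fix $\tau$ so small that $C\tau\le\epsilon$ and $\chi\ge1-\epsilon$ on $\{|\lambda|\le1/\epsilon\}$. Define the continuous function
$$g(\lambda)=\chi(\lambda)R(\lambda,q)+\{1-\chi(\lambda)\}R(\lambda,p_\nu)+\frac{2\epsilon}{1+|\lambda|}.$$
We have shown the first of the following inequalities. The second holds for some $L_0$ because $\chi(\lambda)=O(|\lambda|^{-k})$:
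\begin{equation}\label{slack}
R(\lambda,q_0)\le g(\lambda)-\frac\epsilon{1+|\lambda|}\quad\text{for all }\lambda,\qquad R(\lambda,p_\nu)\le g(\lambda)-\frac\epsilon{1+|\lambda|}\quad\text{for }|\lambda|\ge L_0.
\end{equation}
Also $q_0\ge(1-\hat\chi)p_\nu$, so
$$\Delta(q_0)\le-\sum_xm_{\nu,r}(x)\log\{1-\hat\chi(x)\}\le C\sum_x\omega(x)(1+|x|)^{-k}<\infty.$$

\smallskip\noindent\textbf{Step 2: the restricted Bayes problem.}
For a finite measure $\sigma$ supported on $B_L=\{|\lambda|\le L\}$, put $f_t=m_{\sigma,t}/m_{\nu,t}$ and $F_t=1+f_t$. Then
\begin{equation}\label{fast}
0\le f_t(x)\le C\sigma(B_L)\frac{(TL)^{|x|}}{\prod_ix_i!}.
\end{equation}
This bound justifies the interchanges of sums and integrals below.

If $\sigma_j\to\sigma$ weakly, with supports in a fixed bounded set, then \eqref{fast} shows that the corresponding functions $(1+|x|)f_t(x)$ converge uniformly in $x$. By \eqref{diff1},
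\begin{equation}\label{cont}
\sup_\lambda\,(1+|\lambda|)\,\big|R(\lambda,p_{\nu+\sigma_j})-R(\lambda,p_{\nu+\sigma})\big|\to0.
\end{equation}

Define
$$\mathcal L(\sigma,q')=\Delta(q')+\int\{R(\lambda,q')-g(\lambda)\}\du\sigma,\qquad\Phi(\sigma)=\inf_{q'}\mathcal L(\sigma,q').$$
Minimizing separately for each $x$ shows that the infimum is attained at $q'=p_{\nu+\sigma}$. Thus $\Phi$ is the infimum of the weakly continuous functions $\mathcal L(\cdot,p_{\nu+\sigma'})$, and it is upper semicontinuous. We have $\Phi(0)=0$, and \eqref{slack} gives
\begin{equation}\label{coer}
\Phi(\sigma)\le\Delta(q_0)-\epsilon\int\frac{\mathrm{d}\sigma}{1+|\lambda|}.
\end{equation}
So $\{\Phi\ge0\}$ is weakly compact, and $\Phi$ has a maximizer among measures on $B_L$. From now on $\sigma$ is this maximizer and $\pi=\nu+\sigma$.

Let $\sigma'$ be another finite measure on $B_L$, and put $\sigma_h=\sigma+h(\sigma'-\sigma)$ for $0<h<1$. Then
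$$\Phi(\sigma_h)\le\Phi(\sigma)\le\mathcal L(\sigma,p_{\nu+\sigma_h})=\Phi(\sigma_h)-h\int\{R(\lambda,p_{\nu+\sigma_h})-g\}\du(\sigma'-\sigma).$$
Dividing by $h$ and using \eqref{cont}, we get $\int\{R(\lambda,p_\pi)-g\}\du(\sigma'-\sigma)\le0$. Take $\sigma'$ to be $\sigma$ plus a point mass, and then take $\sigma'=0$. It follows that
\begin{equation}\label{kkt}
R(\lambda,p_\pi)\le g(\lambda)\ \text{ on }B_L,\qquad R(\lambda,p_\pi)=g(\lambda)\ \text{ for $\sigma$-almost every }\lambda.
\end{equation}
Hence $\Phi(\sigma)=\Delta(p_\pi)$, and \eqref{coer} gives
\begin{equation}\label{energy}
\Delta(p_\pi)+\epsilon\int\frac{\mathrm{d}\sigma}{1+|\lambda|}\le\Delta(q_0).
\end{equation}
\emph{In Steps 3--6, all constants are independent of $L$.} Put $\eta=(\beta-1)/2>0$.

\smallskip\noindent\textbf{Step 3: decay of $f_t$ at one time.}
Integrating \eqref{diff2} against $\nu$ gives
$$\Delta(p_\pi)=\int_r^T\sum_{x}\sum_im_{\nu,t}(x)\,\delta^\nu_{t,i}(x)\,\phi(z_{t,i}(x))\frac{\mathrm{d}t}t.$$
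Here $m_{\nu,t}(x)\delta^\nu_{t,i}(x)=(x_i+1)m_{\nu,t}(x+e_i)\ge c(1+x_i)^\beta$. By \eqref{energy}, there is a $t\in[r,T]$, possibly depending on $L$, with
$$\sum_x\sum_i(1+x_i)^\beta\phi(z_{t,i}(x))\le C.$$
The minimum in \eqref{leg} is at least $-a^2$, so $-z\le\phi(z)/a+a$ for $0<a\le1$. Fix $x$ and $i$. Apply this inequality to $z_{t,i}(x+je_i)$ with $a=(1+x_i)^\eta(1+x_i+j)^{-\beta}$. Since $F_t(x+je_i)\to1$ as $j\to\infty$ by \eqref{fast},
$$\log F_t(x)=-\sum_{j\ge0}z_{t,i}(x+je_i)\le C(1+x_i)^{-\eta}+C(1+x_i)^{\eta+1-\beta}\le C(1+x_i)^{-\eta}.$$
Therefore
\begin{equation}\label{onetime}
m_{\sigma,t}(x)\le C\omega(x)(1+x_i)^{-\eta}\qquad\text{for all $x$ and $i$.}
\end{equation}

\smallskip\noindent\textbf{Step 4: decay of $f_T$.}
Consider one coordinate, with rate $\lambda$. Stirling's formula and $\ell(n,u)\ge(\sqrt n-\sqrt u)^2$ give
$$P_T(n\mid\lambda)\le C(1+n)^{-1/2}\exp\{-(\sqrt n-\sqrt{T\lambda})^2\}.$$
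Also $\E(\sqrt{N_t}-\sqrt{t\lambda})^2\le1$. By Jensen's inequality,
$$\E\exp\big\{-\tfrac12(\sqrt n-\sqrt{TN_t/t})^2\big\}\ge\exp\{-(\sqrt n-\sqrt{T\lambda})^2-T/r\}.$$
Combine these two bounds, multiply over the coordinates, and integrate against $\sigma$. This gives
$$m_{\sigma,T}(x)\le C\sum_{x'}m_{\sigma,t}(x')\prod_j(1+x_j)^{-1/2}\exp\Big\{-\tfrac12\Big(\sqrt{x_j}-\sqrt{Tx'_j/t}\Big)^2\Big\}.$$
For any real $\gamma$, uniformly in $a\in[1,T/r]$,
$$\sum_{n'\ge0}(1+n')^\gamma\exp\{-\tfrac12(\sqrt n-\sqrt{an'})^2\}\le C_\gamma(1+n)^{\gamma+1/2}.$$
To see this, group the terms by the integer part $j$ of $\sqrt{an'}$; each group has $O(1+j)$ terms. Inserting \eqref{onetime}, the sum over $x'$ factorizes, and $m_{\sigma,T}(x)\le C\omega(x)(1+x_i)^{-\eta}$ for every $i$. Choosing the largest coordinate, we obtain
\begin{equation}\label{fT}
f_T(x)\le C(1+|x|)^{-\eta}.
\end{equation}

\smallskip\noindent\textbf{Step 5: a weighted estimate.}
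Write $\E^\nu=\int\E_\lambda(\cdot)\du\nu$ and $\E^\sigma=\int\E_\lambda(\cdot)\du\sigma$. Abbreviate $F_r=F_r(N_r)$, $F_T=F_T(N_T)$, and $f_T=f_T(N_T)$. Put
$$u=\log(F_T/F_r),\qquad w=(1+r|\lambda|)^2,\qquad W=(1+|N_r|)^2.$$
By sufficiency of $N_T$, the distribution of $(N_r,N_T)$ under $\E^\sigma$ has density $f_T$ with respect to its distribution under $\E^\nu$. Moreover, $\E^\nu[F_T\mid N_r]=F_r$. Consequently,
$$\E^\nu[f_Tu\mid N_r]=\E^\nu[F_T\phi(-u)+\phi(u)\mid N_r]\ge\E^\nu[u^2\mid N_r].$$
The inequality uses $F_T\ge1$ and $\phi(-u)+\phi(u)=2\cosh u-2\ge u^2$. Since $W$ is a function of $N_r$,
\begin{equation}\label{pos}
\E^\sigma[Wu]\ge\E^\nu[Wu^2].
\end{equation}
Under $\E^\sigma$ we have $f_T>0$ almost everywhere, and
$$-(w-W)u\le\frac{Wu^2}{f_T}+\frac{f_T(w-W)^2}{4W}.$$
The $\E^\sigma$-integral of the first term on the right is at most $\E^\nu[Wu^2]$, which is finite by \eqref{fast}. Thus \eqref{kkt}, \eqref{diff1}, and \eqref{pos} give
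\begin{equation}\label{agmon}
\int w\{g-R(\lambda,p_\nu)\}\du\sigma=-\E^\sigma[Wu]-\E^\sigma[(w-W)u]\le\E^\sigma\frac{f_T(w-W)^2}{4W}.
\end{equation}
Now
$$\frac{(w-W)^2}W=(|N_r|-r|\lambda|)^2\Big(1+\frac{1+r|\lambda|}{1+|N_r|}\Big)^2.$$
By \eqref{fT} and H\"older's inequality, the right side of \eqref{agmon} is at most $C\int(1+|\lambda|)^{1-\eta}\du\sigma$.

By \eqref{slack}, $w\{g-R(\lambda,p_\nu)\}\ge c(1+|\lambda|)$ for $|\lambda|\ge L_0$. Since $\eta>0$, and the functions involved are bounded on bounded sets, there are $c',C'>0$ with
$$w\{g-R(\lambda,p_\nu)\}-C(1+|\lambda|)^{1-\eta}\ge c'(1+|\lambda|)-\frac{C'}{1+|\lambda|}\qquad\text{for all }\lambda.$$
The $\sigma$-integral of the left side is nonpositive. With \eqref{energy}, this yields
\begin{equation}\label{first}
\int(1+|\lambda|)\du\sigma\le C.
\end{equation}

\smallskip\noindent\textbf{Step 6: conclusion.}
Markov's inequality gives $P_r(x\mid\lambda)\le(1+r|\lambda|)/(1+|x|)$, and $\omega(x)\ge(1+|x|)^{\beta-1}$. Hence \eqref{first} implies $f_r(x)\le C(1+|x|)^{-\beta}$. By \eqref{diff1} and $F_T\ge1$,
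$$R(\lambda,p_\pi)\le R(\lambda,p_\nu)+\E_\lambda f_r(N_r)\le R(\lambda,p_\nu)+C(1+|\lambda|)^{-\beta}.$$
Since $\beta>1$, \eqref{slack} shows that the right side is at most $g(\lambda)$ for $|\lambda|\ge L_1$, where $L_1$ does not depend on $L$. Take $L\ge L_1$. Together with \eqref{kkt}, this gives $R(\lambda,p_{\nu+\sigma})\le g(\lambda)$ for every $\lambda$.

Finally, $\sigma$ is a weak limit of smooth nonnegative densities whose supports are compact subsets of $(0,\infty)^d$ contained in $B_{L+1}$. By \eqref{cont}, one of them, $\Psi$, satisfies $R(\lambda,p_{\nu+\Psi})\le g(\lambda)+\epsilon/(1+|\lambda|)$ for all $\lambda$. \qed

\section{Proof of Lemma \ref{l4}}

Put $A=d\beta$, $a=2(A-1)>0$, and $Z=K+|\lambda|$. All constants below are uniform in $K\ge1$, $\lambda$, and $t\in\{r,T\}$. Generate $N_t$ with the true rate $\lambda$, and then draw $\lambda'$ from the posterior under $\pi_0$ given $N_t$. Set
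$$Y=|\lambda'|-|\lambda|,\qquad U=Y/Z,\qquad V=(1+U)^{-a}.$$
A bar denotes conditional expectation given $N_t$. Since $m_{\pi_K,t}(N_t)/m_{\pi_0,t}(N_t)=Z^{-a}\bar V$, \eqref{diff1} gives
\begin{equation}\label{tilt}
R(\lambda,p_{\pi_K})-R(\lambda,p_{\pi_0})=\E\log\bar V\big|_{t=r}-\E\log\bar V\big|_{t=T}.
\end{equation}

We first compute moments of $Y$. Given $N_t=x$, the posterior is a mixture that can be sampled as follows.
\begin{enumerate}
\item Draw independent gamma variables $\gamma_i$ with shape $x_i+\beta$ and rate $t$.
\item For each $i$, replace $\gamma_i$ by a point of the support of $\psi$, with a probability that is at most $C^{1+x_i}/x_i!$.
\item Replace the whole vector by a point of the support of $\Psi$, with a probability that is at most $\min_iC^{1+x_i}/x_i!$.
\end{enumerate}
The replacement decisions are independent of the $\gamma_i$ given $x$. Thus $\xi=|\lambda'|-\sum_i\gamma_i$ satisfies $\E[|\xi|^k\mid x]\le C_k\sum_i(1+x_i)^{-1}$. It follows that $\E|\xi|^k\le C_kS(\lambda)\le C_kd$ for $k\ge1$.

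Given $N_t$, the sum $\sum_i\gamma_i$ is gamma with shape $|N_t|+A$ and rate $t$. Hence $\E|Y|^k\le C_kZ^{k/2}$. Using the Cauchy--Schwarz inequality for the terms involving $\xi$, we also get
\begin{equation}\label{Ymom}
\E Y=\frac At+O(S(\lambda)),\qquad\E Y^2=\frac{2|\lambda|}t+O(Z^{1/2}),\qquad\E\bar Y^2=\frac{|\lambda|}t+O(Z^{1/2}).
\end{equation}

Write $O_*(Z^{-j})$ for a random variable whose $L^k$ norm is at most $C_kZ^{-j}$ for every $k\ge1$. Then $U=O_*(Z^{-1/2})$ and $1/V=O_*(1)$. We have $V\le2^a$ when $|U|\le1/2$, and $V\le Z^a$ always. The probability of $|U|>1/2$ is $O(Z^{-j})$ for every $j$, so $V=O_*(1)$ as well. Jensen's inequality gives $1/\bar V=O_*(1)$.

We now use the elementary bounds
$$\Big|V-1+aU-\frac{a(a+1)}2U^2\Big|\le C|U|^3(1+V),\qquad\Big|\log v-(v-1)+\frac{(v-1)^2}2\Big|\le C|v-1|^3\Big(1+\frac1v\Big).$$
The first gives $\bar V-1=-a\bar U+O_*(Z^{-1})$. The two together, followed by \eqref{Ymom}, give
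\begin{align*}
\E\log\bar V&=-a\,\E U+\frac{a(a+1)}2\E U^2-\frac{a^2}2\E\bar U^2+O(Z^{-3/2})\\
&=\frac at\Big\{-\frac AZ+\Big(1+\frac a2\Big)\frac{|\lambda|}{Z^2}\Big\}+O\Big(\frac{S(\lambda)}Z+Z^{-3/2}\Big).
\end{align*}
Since $1+a/2=A$, the expression in braces equals $-AK/Z^2$. Since $Z\ge K$ and $1/Z\le S(\lambda)$, the error is $O(K^{-1/2}S(\lambda))$. The right side of \eqref{tilt} is therefore
$$-\frac{\kappa aAK}{Z^2}+O\big(K^{-1/2}S(\lambda)\big),$$
and its first term is negative. \qed

\end{appendices}

\end{document}
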